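# A momentum method with exponential convergence at singular roots of analytic systems, from almost every nearby initial point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential convergence of nonlinear Kaczmarz methods with momentum has been studied under a tangential cone condition, which fails at typical singular roots. We show that for real analytic systems no nondegeneracy of the root is needed, provided that the momentum is taken along a regularization path. We construct a single method, free of problem-dependent parameters, that evaluates only $\|F(x)\|$ and the full-block averaged direction $F'(x)^TF(x)$.

1. Near any root of any real analytic system in $\mathbb R^n$, from almost every initial point, the method converges to a root and reaches error $\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations and vector operations. The root need not be isolated, and the Jacobian may have any rank.
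2. In Hilbert space, if the derivative at the root has closed range and finite-dimensional kernel, $O(\log(1/\varepsilon))$ evaluations suffice from nearby initial points outside a negligible set.
3. For every finite $\ell$ and every method, there is a $C^\ell$ system in the plane, satisfying a Łojasiewicz inequality, on which the residual decays at best algebraically from almost every initial point.

The upper bounds are asymptotic and assume exact arithmetic. Their constants depend on the system and on the initial point.

## 1. Introduction

We study iterative methods for a nonlinear system

$$F(x)=0,\tag{1.1}$$

where $F=(F_1,\dots,F_m)^T$ maps an open subset of $\mathbb R^n$ into $\mathbb R^m$. When the system is large, it is attractive to avoid forming or factorizing the Jacobian. The nonlinear Kaczmarz method [23] does so by projecting onto one linearized equation at a time, and its average block version [25] combines several such projections. Ding, Wang and Zou [11] added a momentum term:

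$$x_{k+1}=x_k-\alpha_k\sum_{i\in\mathcal J_k}\omega_k^{(i)}\frac{F_i(x_k)}{\|\nabla F_i(x_k)\|^2}\nabla F_i(x_k)+\beta_k(x_k-x_{k-1}).\tag{1.2}$$

Their method ABNKAm selects $\alpha_k$ and $\beta_k$ by an approximate minimal error principle, as in the linear method of [26]. They state an exponential convergence theorem, and they report fast convergence on singular test problems. This suggests a question: *can averaged directions and momentum give exponential convergence at an arbitrary singular root?*

Two obstacles stand in the way.

(i) The theory in [11] assumes, among other things, the componentwise cone condition

$$|F_i(x)-F_i(\tilde x)-\nabla F_i(x)^T(x-\tilde x)|\le\eta\,|F_i(x)-F_i(\tilde x)|,\qquad \eta<1/2 .$$

Under this condition, a component whose gradient vanishes at one point is constant. In the Cragg–Levy test problem of [11], three of every four gradients vanish at the root, so the theory does not apply to it.

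(ii) The general tool for singular analytic problems is the Łojasiewicz inequality. For proximal and Levenberg–Marquardt methods it yields only algebraic rates in the degenerate case [1, 3].

Faster methods are known under additional structure or at a higher cost. Newton's method converges linearly from suitable directions when higher derivatives satisfy a regularity condition [13], and it can fail otherwise [14]. Its Anderson acceleration at singular points is analyzed in [9]. Davis, Drusvyatskiy and Jiang [10] obtain nearly linear convergence of adaptive gradient steps under fourth-order growth. Deflation [15, 16] treats isolated roots, using higher derivatives and rank decisions.

Tensor methods of sufficiently high order $p$ converge superlinearly under growth or Łojasiewicz conditions [12, 19]. Combined with differencing, they offer a route to small evaluation counts in $\mathbb R^n$. However, each step needs on the order of $n^p$ coefficients and the minimization of a polynomial model, which can be as singular as the original problem.

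The closest earlier work is the power series endgame of Morgan, Sommese and Wampler [17]. It estimates the singular endpoint of a given homotopy path by extrapolating in a fractional power of the path parameter. We take from it both this extrapolation and the idea of trying different denominators. A square-root reparametrization is similarly used to accelerate interior point methods on degenerate problems [21]. Our use of Sard's theorem follows the probability-one homotopies of [8].

We answer the question affirmatively for analytic systems and almost every nearby initial point. The method uses the full block and a longer momentum term than (1.2). Our results are the following.

- **Arbitrary analytic roots (Theorem 3.8).** From almost every point near any root in $\mathbb R^n$, the error after $N$ evaluations is at most $C\exp(-e^{cN})$. No cone, rank, growth or isolation condition is imposed, and no polynomial subproblem is solved. For an analytic objective with bounded sublevel sets, the method reaches a stationary point at the same rate from almost every point of $\mathbb R^n$.
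- **Infinite dimension (Theorem 3.8).** In Hilbert space the error is at most $Ce^{-cN}$, provided that the derivative at the root has closed range and finite-dimensional kernel, and that the initial point is nearby and outside a negligible set.
- **Failure under finite smoothness (Theorem 4.2).** No method has such a guarantee for $C^\ell$ systems that satisfy the Łojasiewicz inequality.

The constants $C$ and $c$ depend on the problem and the initial point. In $\mathbb R^n$, randomization removes the dependence on the initial point (Corollary 3.9). To our knowledge, no explicit first-order method was previously known to converge exponentially in this generality.

Section 2 describes the method, and Section 3 proves its convergence. Section 4 constructs the finitely smooth problem. Section 5 discusses what remains open.

## 2. The path momentum method

### 2.1. General framework

Let $X$ and $Y$ be real Hilbert spaces, let $\Omega\subset X$ be open, and let $F:\Omega\to Y$. Put

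$$f(x)=\tfrac12\|F(x)\|^2,\qquad g(x)=\nabla f(x)=F'(x)^*F(x).$$

With the full block and the weights $\omega^{(i)}\propto\|\nabla F_i\|^2$ of [11], the averaged direction in (1.2) is a multiple of $g$. One *evaluation* returns $f(x)$ and $g(x)$ at one point.

For the initial point $x_0$ and a parameter $t>0$, define

$$\varphi_t(x)=f(x)+\tfrac t2\|x-x_0\|^2,\qquad G_t(x)=g(x)+t(x-x_0),\qquad H_t(x)=\nabla^2f(x)+tI .$$

We follow solutions $x(t)$ of $G_t(x)=0$ as $t\to0$. For almost every $x_0$, these solutions turn out to be nondegenerate for small $t$ and analytic in $t^{1/q}$, for an unknown integer $q$. For example, if $F(u,v)=(v-u^2,u^3)$ and $u_0\ne0$, then $u(t)\sim(u_0t/3)^{1/5}$.

The aim is to pass from $x(t)$ to $x(t^2)$ in one leap. Fix an integer *order* $j\ge2$. Suppose that $x^{(0)},\dots,x^{(j)}$ approximate the path at the nodes $\tau_i=t+it^j$. For a trial denominator $q$, put $s_i=\tau_i^{1/q}$ and

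$$\widehat x_q=\sum_{i=0}^j\ell_i\,x^{(i)},\qquad \ell_i=\prod_{l\ne i}\frac{t^{2/q}-s_l}{s_i-s_l}.\tag{2.1}$$

Equivalently,

$$\widehat x_q=x^{(0)}+\sum_{i=1}^j\beta_i\,(x^{(i)}-x^{(i-1)}),\qquad \beta_i=\sum_{l\ge i}\ell_l .$$

This is a momentum step with $j$ terms. We cluster the nodes so that all of them can be computed from one point and belong to the same path.

### 2.2. The corrector and the complete method

To approach the path, we solve the linearized system $H_\tau(x)d=-G_\tau(x)$ approximately. A unit vector $v$ combines its rows into the single equation

$$\langle H_\tau(x)v,d\rangle=-\langle v,G_\tau(x)\rangle,$$

whose normal we approximate by a difference quotient. Each step projects onto a new equation of this kind and keeps the earlier ones satisfied. This is the minimal error principle of [11, 26] with all earlier steps retained. Such Krylov methods are studied in [24], and we treat the difference quotients as in [5].

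**Algorithm 1** (corrector at parameter $\tau$, for given $j$ and $t$).

1. Input $x$, and set $G=G_\tau(x)$. If $G=0$, return $x$.
2. Set $h=t^j$, $M=j\lceil\log(1/t)\rceil$, $v_1=G/\|G\|$ and $d_0=0$.
3. For $i=1,\dots,M$:
   - Set $w_i=(G_\tau(x+hv_i)-G)/h$.
   - Let $p_i$ be the component of $w_i$ orthogonal to $p_1,\dots,p_{i-1}$.
   - Set $d_i=d_{i-1}-\big(\langle w_i,d_{i-1}\rangle+\langle v_i,G\rangle\big)\,p_i/\|p_i\|^2$.
   - Take the component of $w_i$ orthogonal to $v_1,\dots,v_i$. If it is zero, leave the loop. Otherwise normalize it to obtain $v_{i+1}$.
4. Return $x+d$, where $d$ is the last $d_i$.

If $\dim X=n<\infty$, the loop makes at most $n$ passes.

**Algorithm 2** (leap of order $j$ from $(x,t)$).

1. For $i=0,\dots,j$, obtain $x^{(i)}$ from $x$ by $j^2$ successive corrector calls at $\tau_i=t+it^j$.
2. For $q=1,\dots,j$, obtain $x^+$ from the point $\widehat x_q$ in (2.1) by $j^2$ successive corrector calls at $\tau=t^2$. Return $x^+$ as soon as
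$$\|G_{t^2}(x^+)\|\le t^{2j}\quad\text{and}\quad\|x^+-x\|\le\frac{t^{1/j}}{\log(1/t)}.\tag{2.2}$$
3. If no candidate satisfies (2.2), report failure.

A division by zero or a query outside $\Omega$ makes the leap fail in step 1. In step 2 it only discards the current candidate.

**Algorithm 3** (path momentum method).

1. Input $x_0$. If $g(x_0)=0$, stop. Otherwise set $y_0=x_0$ and $t_0=\min\{1/2,\|g(x_0)\|\}$.
2. For rounds $k=1,2,\dots$:
   - Set $j=k+1$ and $t=t_k=2^{-k}t_0$.
   - Starting from $y=y_{k-1}$, repeat $y\leftarrow y-\sigma G_t(y)$ until $\|G_t(y)\|\le t^j$. Here $\sigma$ is the largest of $1,\frac12,\frac14,\dots$ for which the new point lies in $\Omega$ and $\varphi_t$ decreases by at least $\frac\sigma2\|G_t(y)\|^2$. Call the result $y_k$.
   - Set $x=y_k$. While the leap of order $j$ from $(x,t)$ succeeds, replace $(x,t)$ by $(x^+,t^2)$.

We write $z_N$ for the most recent point $y_k$ or accepted point $x^+$ after $N$ evaluations.

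**Remark 2.1.** Every point generated lies in $x_0$ plus the span of the directions $g$ evaluated earlier. The only vector operations are linear combinations and inner products. Since only $f$ and $g$ are used, the method also makes sense for a general objective $f$.

## 3. Convergence analysis

We treat a local and a global setting together.

**Hypothesis 3.1.** The map $F$ is real analytic on $\Omega$, and $F(x_*)=0$. There is a finite-dimensional subspace $K\subset X$ such that $F'(x_*)$ is bounded below on $K^\perp$.

The last condition holds with $K=\ker F'(x_*)$ when $F'(x_*)$ has closed range and finite-dimensional kernel. In $\mathbb R^n$ it is no restriction, since one may take $K=X$.

**Hypothesis 3.2.** We have $X=\Omega=K=\mathbb R^n$, and $f$ is any real analytic function with bounded sublevel sets.

Put $r=\dim K$. Call a set *$K$-null* if it meets every translate of $K$ in a set of $r$-dimensional Lebesgue measure zero. For $K=X=\mathbb R^n$ this is an ordinary null set, and for $K=\{0\}$ it is empty.

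We use two published results. "Definable" refers to the structure $\mathbb R_{\rm an}$. Its sets are described by polynomials, analytic functions restricted to compact boxes in their domains, logical operations and real quantifiers.

**Lemma 3.3** ([4, 27, 28]).

(a) Definable sets are Borel. A definable subset of $\mathbb R$ is a finite union of points and intervals.

(b) If a definable family of sets $Z_t\subset\mathbb R^r$ has finite members, then for small $t>0$ the set $Z_t$ consists of the values of finitely many definable functions of $t$.

(c) For small $t>0$, a definable function of $t$ is a convergent series in $t^{1/q}$ with finitely many negative powers, for some integer $q\ge1$. In particular, a positive definable function lies between two powers of $t$.

**Lemma 3.4** (Łojasiewicz–Simon inequality [7, 20]). Let $f$ be real analytic near a stationary point $x_*$ of a Hilbert space, and let $\nabla^2f(x_*)$ be a Fredholm operator. Then there are $C,\vartheta>0$ such that, near $x_*$,

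$$|f(x)-f(x_*)|\le C\|\nabla f(x)\|^{1+\vartheta}.\tag{3.1}$$

Under Hypothesis 3.1, the Hessian $\nabla^2f(x_*)=F'(x_*)^*F'(x_*)$ is coercive on $K^\perp$. It is therefore Fredholm, and (3.1) applies.

We now fix closed balls $D\subset D'$ about the origin, with radii $R\le R'/2$, and constants $0<\lambda\le1\le\Lambda$ and $L$. We require that on $D'$ the Hessian is $L$-Lipschitz and satisfies

$$\|\nabla^2f(x)\|\le\Lambda-1,\qquad \langle\nabla^2f(x)v,v\rangle\ge\lambda\|v\|^2\quad(v\in K^\perp).\tag{3.2}$$

Let $P$ and $Q$ be the orthogonal projections onto $K$ and $K^\perp$.

*Under Hypothesis 3.1*, translate so that $x_*=0$, and choose $R'\le1$ so small that these requirements and (3.1) hold on $D'$. Apply the analytic implicit function theorem [6] to

$$Qg(u+v)+t(v-w)=0,\qquad u\in K,\quad v,w\in K^\perp .\tag{3.3}$$

For small $R$ it gives an analytic solution $v=v(u,t,w)$, defined for $\|u\|,|t|,\|w\|<2R$, with $\|u+v\|\le R'/2$.

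*Under Hypothesis 3.2*, let $R$ be any positive integer, and put $R'=2R$ and $v\equiv0$.

**Lemma 3.5.** For all $x_0\in D$ outside a $K$-null set, there are positive integers $a,b,q$ and finitely many paths $x(t)=\xi(t^{1/q})$, each $\xi$ a convergent $X$-valued power series, such that the following hold for small $t>0$.

(i) Along each path, $\|x(t)\|\le R'/2$, $G_t(x(t))=0$ and $\|H_t(x(t))^{-1}\|\le t^{-a}$.

(ii) If $x\in D$ and $\|G_t(x)\|\le t^b$, then $\|x-x(t)\|\le t^{2a+3}$ for one of the paths.

*Proof.* Fix $w=Qx_0$ and suppress it from the notation. Let $B=D\cap K$ and $\zeta=Px_0$. The map

$$\Gamma(u,t)=Pg(u+v(u,t))$$

is analytic near the compact set $B\times[0,R]$, and hence definable on it. It does not depend on $\zeta$. Put $\Gamma_\zeta(u,t)=\Gamma(u,t)+t(u-\zeta)$. By (3.3),

$$G_t(u+v(u,t))=\Gamma_\zeta(u,t).$$

Consider the definable set

$$S=\{(\zeta,t):\ 0<t\le R,\ \ \Gamma_\zeta(u,t)=0\text{ and }\det\partial_u\Gamma_\zeta(u,t)=0\text{ for some }u\in B\}.$$

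Its section at a fixed $t$ consists of critical values of $u\mapsto u+\Gamma(u,t)/t$, so it is null by Sard's theorem. By Fubini's theorem, the section at $\zeta$ is a null subset of $\mathbb R$ for almost every $\zeta$. Such a section is finite by Lemma 3.3(a). The excluded points $x_0$ form a $K$-null set.

Fix a remaining $\zeta$. For small $t$, all zeros of $\Gamma_\zeta(\cdot,t)$ in $B$ are nondegenerate, so they are finite in number. By Lemma 3.3(b,c), they are given by finitely many functions $u_i(t)$. These are bounded, so they are power series in $t^{1/q}$ for a common $q$. Our paths are $u_i(t)+v(u_i(t),t)$, which are again power series in $t^{1/q}$.

Differentiating (3.3) shows that $\|\partial_uv\|\le\Lambda/\lambda$, and that $\partial_u\Gamma_\zeta$ is the Schur complement in $H_t$ of its $K^\perp$ block. By block inversion,

$$\|H_t^{-1}\|\le\lambda^{-1}+(1+\Lambda/\lambda)^2\,\|(\partial_u\Gamma_\zeta)^{-1}\| .$$

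Along a path the right-hand side is a definable function of $t$. Lemma 3.3(c) gives (i).

For (ii), define

$$\mu(t)=\min\{\|\Gamma_\zeta(u,t)\|:\ u\in B,\ \|u-u_i(t)\|\ge t^{2a+4}\text{ for all }i\},$$

with $\mu(t)=1$ if the set is empty. This function is definable, and it is positive by compactness. Hence $\mu(t)\ge t^{b-1}$ for small $t$, with some integer $b\ge2a+4$.

Let $x\in D$ satisfy $\|G_t(x)\|\le t^b$. Put $u=Px$ and $\bar x=u+v(u,t)$. Since $x-\bar x\in K^\perp$ and $QG_t(\bar x)=0$, condition (3.2) gives $\|x-\bar x\|\le t^b/\lambda$. Thus

$$\|\Gamma_\zeta(u,t)\|\le(1+\Lambda/\lambda)\,t^b<\mu(t).$$

It follows that $\|u-u_i(t)\|<t^{2a+4}$ for some $i$. The distance from $x$ to the corresponding path point is at most $t^b/\lambda+(1+\Lambda/\lambda)t^{2a+4}\le t^{2a+3}$. ∎

For such an $x_0$, define

$$j_0=\max\Big\{b,\ \ 4q(a+1),\ \ \frac{\Lambda^2}{\lambda^2}\big(8a(r+1)+6\big)\Big\}.\tag{3.4}$$

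In the next two lemmas, the constants $C$ and the meaning of "small $t$" are **independent of $j$ and $x$**. This uniformity is needed because Algorithm 3 increases $j$ while it decreases $t$.

### 3.1. Analysis of Algorithm 1

**Lemma 3.6.** Let $j\ge j_0$, let $t$ be small, and let $t^2\le\tau\le2t$. Suppose that $\|x-x(\tau)\|\le t^{2a+2}$ for one of the paths. Then Algorithm 1 is well defined, and

$$\|x+d-x(\tau)\|\le t\,\|x-x(\tau)\| .$$

*Proof.* Put $H=H_\tau(x)$ and $\kappa=2t^{-2a}$. By Lemma 3.5(i) and the Lipschitz bound, $\|H^{-1}\|\le\kappa$. Let $d_*=-H^{-1}G$ be the Newton step. We first prove that

$$\|d-d_*\|\le t^2\|d_*\| .\tag{3.5}$$

This is trivial if $G=0$, in which case $d=0$.

*The perturbed operator.* The points $x+hv_i$ lie in $D'$, and $\|w_i-Hv_i\|\le Lh$. The vectors $v_i$ are orthonormal. Define

$$E=\sum_i(w_i-Hv_i)\langle v_i,\cdot\rangle,\qquad \widetilde H=H+E,\qquad e=\|E\| .$$

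Then $\widetilde Hv_i=w_i$ and $e\le L\sqrt M\,t^j$. Since $M\le2j\log(1/t)$, we have $M^{3/2}\le t^{-j/2}$ for small $t$, and therefore

$$Me\le Lt^{j/2}.\tag{3.6}$$

In particular $\kappa e\le1/2$, so $\|\widetilde H^{-1}\|\le2\kappa$. The vectors $w_i$ are thus linearly independent, and no $p_i$ vanishes. Their span $\mathcal W$ contains $\widetilde HG,\dots,\widetilde H^MG$. This remains true if the loop ends early, because the span of the $v_i$ is then invariant under $\widetilde H$.

*Reduction to a polynomial.* By induction on $i$, the output $d$ lies in $\mathcal W$ and satisfies $\langle w_i,d\rangle=-\langle v_i,G\rangle$ for all $i$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$. Since $H$ is self-adjoint,

$$\langle w_i,d-\Pi d_*\rangle=-\langle Ev_i,d_*\rangle .$$

The operator with columns $w_i$ has smallest singular value at least $1/(2\kappa)$. Hence $\|d-\Pi d_*\|\le2\kappa e\|d_*\|$.

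The vector $\tilde d=-\widetilde H^{-1}G$ satisfies $\tilde d-d_*=-\widetilde H^{-1}Ed_*$, so $\|\tilde d-d_*\|\le2\kappa e\|d_*\|$. If $\pi$ is an even polynomial of degree at most $M$ with $\pi(0)=1$, then $\tilde d-\pi(\widetilde H)\tilde d\in\mathcal W$. Consequently

$$\|d-d_*\|\le\big(4\kappa e+2\|\pi(\widetilde H)\|\big)\|d_*\| .\tag{3.7}$$

*Choice of the polynomial.* By (3.2), the spectral subspace of $H$ for $(-\infty,\lambda)$ meets $K^\perp$ trivially. So the spectrum of $H$ lies in $[\lambda,\Lambda]$, apart from at most $r$ eigenvalues $\mu_i$. These satisfy $|\mu_i|\ge1/\kappa$. Take

$$\pi(\mu)=\Big(1-\frac{\mu^2}{\Lambda^2}\Big)^{\lfloor M/2\rfloor-r}\prod_i\Big(1-\frac{\mu^2}{\mu_i^2}\Big).$$

With $c_0=\lambda^2/(2\Lambda^2)\le1/2$, the spectral theorem gives $\|\pi(H)\|\le Ct^{c_0j-4ar}$.

Now replace $H$ by $\widetilde H$ in one factor at a time. Since $\|\widetilde H^2-H^2\|\le3\Lambda e$, each factor changes by at most $3\Lambda\kappa^2e$. At either operator, the factors containing some $\mu_i$ have norm at most $1+4\Lambda^2\kappa^2$, and the other factors have norm at most $1+3e/\Lambda$. By (3.6),

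$$\|\pi(\widetilde H)-\pi(H)\|\le3\Lambda\kappa^2Me\,(1+4\Lambda^2\kappa^2)^r(1+3e/\Lambda)^M\le Ct^{j/2-4a(r+1)} .$$

Thus the coefficient in (3.7) is at most $Ct^{c_0j-4a(r+1)}$, which is at most $Ct^3$ by (3.4). This proves (3.5).

Finally, put $\Delta=\|x-x(\tau)\|$. Taylor's formula gives

$$\|x+d_*-x(\tau)\|\le\tfrac12\kappa L\Delta^2\le Lt^2\Delta .$$

Hence $\|d_*\|\le2\Delta$, and (3.5) yields $\|x+d-x(\tau)\|\le(L+2)t^2\Delta\le t\Delta$. ∎

### 3.2. Analysis of Algorithm 2

**Lemma 3.7.** There is $t_*>0$ such that the leap of order $j$ from $(x,t)$ succeeds whenever

$$j\ge j_0,\qquad 0<t\le t_*,\qquad x\in D,\qquad \|G_t(x)\|\le t^j .$$

*Proof.* By Lemma 3.5(ii), there is a path $x(\tau)=\xi(\tau^{1/q})$ with $\|x-x(t)\|\le t^{2a+3}$.

*The nodes.* All $\tau_i$ lie in $[t,2t]$, and $\|x'(\tau)\|\le C/t$ on this interval. We have $jt^{j/2}\le1$, and $j\ge4a+10$ by (3.4). Therefore

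$$\|x-x(\tau_i)\|\le t^{2a+3}+Cjt^{j-1}\le t^{2a+2}.$$

By Lemma 3.6, step 1 is well defined and

$$\|x^{(i)}-x(\tau_i)\|\le t^{j^2+2a+2}.\tag{3.8}$$

*The momentum step.* The true denominator $q$ is at most $j$, so it is tried unless an earlier candidate has already been accepted. Put $\bar s=(2t)^{1/q}$ and $s'=t^{2/q}$. The numbers $s_i$ and $s'$ lie in $[0,\bar s]$, and distinct $s_i$ differ by at least $t^j/q$. For small $t$ we have $q\bar s\le1/4$, so

$$\sum_i|\ell_i|\le(j+1)(q\bar s)^j\,t^{-j^2}\le\tfrac12t^{-j^2}.\tag{3.9}$$

The series $\xi$ converges, in the complexification of $X$, on a neighbourhood of some disc $|s|\le\rho$. For $\bar s\le\rho/2$, Hermite's remainder formula gives

$$\xi(s')-\sum_i\ell_i\,\xi(s_i)=\frac1{2\pi\mathrm i}\oint_{|s|=\rho}\frac{\xi(s)}{s-s'}\prod_{l=0}^j\frac{s'-s_l}{s-s_l}\,ds .$$

The norm of this expression is at most $C(2\bar s/\rho)^{j+1}$. For small $t$ we have $2\bar s/\rho\le t^{1/(2q)}$ and $2C\bar s/\rho\le1/2$. So the remainder is at most $\frac12t^{j/(2q)}\le\frac12t^{2a+2}$. Together with (3.8) and (3.9), this shows that

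$$\|\widehat x_q-x(t^2)\|\le t^{2a+2}.$$

*The acceptance test.* Lemma 3.6 now gives $\|x^+-x(t^2)\|\le t^{j^2+2a+2}$. Hence

$$\|G_{t^2}(x^+)\|\le\Lambda t^{j^2+2a+2}\le t^{2j}.$$

Moreover, since $j\ge2q$,

$$\|x^+-x\|\le Ct^{1/q}\le\frac{t^{1/(2q)}}{\log(1/t)}\le\frac{t^{1/j}}{\log(1/t)} .$$

Both conditions in (2.2) hold. ∎

### 3.3. Convergence of Algorithm 3

**Theorem 3.8.** Run Algorithm 3 in exact arithmetic.

(i) Under Hypothesis 3.1, there are a neighbourhood $U$ of $x_*$ and a $K$-null set $\mathcal E$ such that, for every $x_0\in U\setminus\mathcal E$, the points $z_N$ converge to a root $x_\infty$ of $F$ and

$$\|z_N-x_\infty\|\le Ce^{-cN}.\tag{3.10}$$

If $\dim X<\infty$, then moreover

$$\|z_N-x_\infty\|\le C\exp(-e^{cN}).\tag{3.11}$$

(ii) Under Hypothesis 3.2, for almost every $x_0\in\mathbb R^n$, the points $z_N$ converge to a stationary point $x_\infty$ of $f$, and (3.11) holds.

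The constants $C,c>0$ depend on the problem and on $x_0$. If the algorithm stops in step 1, we read $z_N=x_0$.

*Proof.* If $g(x_0)=0$, then $x_0$ is stationary, and in case (i) it is a root by (3.1). So assume $g(x_0)\ne0$.

*Step 1: the accepted points stay in $D$.* By (2.2), the successful leaps of round $k$ have total length at most

$$\sum_{l\ge0}\frac1{2^l\log(1/t_k)}=\frac2{\log(1/t_k)}.\tag{3.12}$$

In case (ii), the descent steps decrease $\varphi_t$, and so does decreasing $t$. All descent iterates therefore lie in $\{f\le f(x_0)\}$. Choose the integer $R$ so that $D$ contains every point within distance $2$ of this set. There are countably many values of $R$, so the exceptional sets of Lemma 3.5 have a null union.

In case (i), we have $t_0=\|g(x_0)\|$ near $x_*$, and $t_0\to0$ as $x_0\to x_*$. Suppose that $y_k\in D$. Since $\|y_k-x_0\|\le1$, the stopping rule gives $\|g(y_k)\|\le2t_k$. This also holds for $k=0$. By (3.1), $f(y_k)\le Ct_k^{1+\vartheta}$.

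Every descent iterate $y$ of round $k+1$ satisfies $\varphi_{t_{k+1}}(y)\le\varphi_{t_{k+1}}(y_k)$. Because $f\ge0$,

$$\|y-x_0\|^2\le\|y_k-x_0\|^2+4f(y_k)/t_k\le\|y_k-x_0\|^2+Ct_k^{\vartheta}.$$

Here $C$ is independent of $x_0$. By induction, $\|y-x_0\|^2\le C't_0^{\vartheta}$ for all descent iterates, provided that $U$ is small enough. In view of (3.12), a further reduction of $U$ keeps all accepted points in $D$.

*Step 2: there is a last round.* By (3.2), at points of $D$ the descent test holds for all $\sigma\le\sigma_0$, with some $\sigma_0\in(0,1]$. While $\|G_t(y)\|>t^j$, each descent step therefore lowers $\varphi_t$ by at least $\sigma_0t^{2j}/4$. Since $\varphi_t$ is bounded below, every descent phase is finite.

Suppose the algorithm reaches a round with $k+1\ge j_0$ and $t_k\le t_*$. Its first leap succeeds by Lemma 3.7. By (2.2) and Step 1, the pair $(x^+,t^2)$ again satisfies the assumptions of that lemma. This is true whichever candidate was accepted. All leaps of this round therefore succeed. So either this round or an earlier one never ends.

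*Step 3: the rate.* Let $k$ be the last round and $j=k+1$. Let $\bar x_l$ be the point after $l$ of its leaps, and let $T_l=t_k^{2^l}$ be the corresponding parameter. Summing (2.2) shows that $\bar x_l$ converges to some $x_\infty\in D$, with

$$\|\bar x_l-x_\infty\|\le2T_l^{1/j}=2\exp(-c_12^l),\qquad c_1=\frac{\log(1/t_k)}{j}.\tag{3.13}$$

Since $\|G_{T_l}(\bar x_l)\|\le T_l^{\,j}$, we obtain $g(x_\infty)=0$. In case (i), inequality (3.1) then gives $F(x_\infty)=0$.

The leap from $\bar x_l$ makes at most $(2j+1)j^2$ corrector calls and $j$ tests. Each call costs at most

$$1+\min\{\dim X,\ j\lceil2^l\log(1/t_k)\rceil\}$$

evaluations. So if $z_N=\bar x_l$, then $N\le C2^l$. In finite dimension we also have $N\le C(l+1)$. Inserting these bounds in (3.13) proves (3.10) and (3.11), after enlarging $C$ to cover the finitely many earlier values of $N$. ∎

Random starting points remove the exceptional set and make the constant uniform.

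**Corollary 3.9.** Let $F$ be real analytic near a root $x_*\in\mathbb R^n$. For every sufficiently small $\varrho>0$ there is a constant $C=C(F,x_*,\varrho)$ with the following property.

Let $x_0$ be any point with $\|x_0-x_*\|<\varrho$, and let $0<\delta<1/2$. Run $\lceil\log_2(1/\delta)\rceil$ copies of Algorithm 3 in turn, one evaluation at a time, from independent uniform points of the ball $B_\varrho(x_0)$. With probability at least $1-\delta$, for every $\varepsilon\in(0,1/10)$ some copy attains $\|F\|\le\varepsilon$ within a total of

$$C\log(1/\delta)\,\log\log(1/\varepsilon)$$

evaluations.

*Proof.* Take $K=\mathbb R^n$ and $B_{2\varrho}(x_*)\subset U$. Let $N(\varepsilon,z)$ be the number of evaluations needed to attain $\|F\|\le\varepsilon$ from the initial point $z$. Let $A(z)$ be the supremum of $N(\varepsilon,z)/\log\log(1/\varepsilon)$ over $\varepsilon\in(0,1/10)$.

By monotonicity, rational $\varepsilon$ suffice in this supremum, so $A$ is Borel. By (3.11), it is finite almost everywhere in $B_{2\varrho}(x_*)$. Choose $A_0$ so that the part of this ball where $A>A_0$ has at most half the volume of a ball of radius $\varrho$. For every $x_0$, each copy then has $A\le A_0$ with probability at least $1/2$. The claim follows by independence. ∎

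**Remark 3.10.** A corrector call with $M$ passes uses $O(M^2)$ vector operations. Reaching error $\varepsilon$ therefore takes $O(\log^2(1/\varepsilon))$ vector operations and $O(\log(1/\varepsilon))$ stored vectors. In finite dimension it takes $O(\log\log(1/\varepsilon))$ vector operations. In infinite dimension, the exponential form of (3.10) cannot be improved by methods that stay in the span of the gradients, even for invertible linear $F$ [18, Theorem 2.1.13].

**Remark 3.11.** Since $j\ge2$, the test (2.2) gives $x_0-x_\infty=\lim_l F'(\bar x_l)^*F(\bar x_l)/T_l$. Suppose that $X=\mathbb R^n$ and $F'$ has constant rank near $x_*$. Then $x_0-x_\infty$ is normal to the manifold of roots at $x_\infty$. For $x_0$ close enough to $x_*$, the limit is therefore the root nearest to $x_0$, which is the solution sought in [11].

## 4. A test problem of finite smoothness

Theorem 3.8 allows exceptional initial points and constants that depend on the problem. We now show that, even with these allowances, finite smoothness and the Łojasiewicz inequality are not enough. The root is placed at the end of a sequence of hidden channels. Hidden paths are a classical device in lower bounds for local search [2, 22].

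**Problem 4.1.** Write points of $\mathbb R^2$ as $(s,v)$. Fix a smooth function $\chi\ge0$, supported in $[-\frac34,\frac34]$, with $\sum_{i\in\mathbb Z}\chi(s-i)=1$. Then $\chi=1$ on $[-\frac14,\frac14]$. For an integer $J\ge3$, put $w=J^{-4}$, draw $\omega_1,\dots,\omega_J$ independently and uniformly from $[0,1]$, and define

$$\gamma(s)=\sum_{i=1}^J\omega_i\,\chi(Js-i),\qquad S(s,v)=(s,v+\gamma(s)).$$

Take the piecewise linear function through the points

$$(-3w,-3w),\quad(1-2w,-2w),\quad(1+2w,2w),\quad(1+3w,1+3w),$$

and extend it by the identity. Smooth it with an even nonnegative mollifier scaled to $[-w,w]$, and call the result $\psi$. It has the following properties:

- $\psi(s)\le s$, $\psi'\ge w/2$, and $|\psi^{(i)}|\le C_iw^{-i}$ for $i\ge1$;
- $\psi(s)=s-1$ for $|s-1|\le w$;
- $\psi(s)=s$ outside $[-4w,1+4w]$.

Let $\beta:\mathbb R\to[0,1]$ be a fixed smooth function, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put

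$$T(s,v)=\big(s+\beta(v/w)(\psi(s)-s),\ v\big),\qquad \Phi=S\circ T\circ S^{-1}.$$

The first component of $T$ has $s$-derivative at least $w/2$. Hence $\Phi$ is a smooth diffeomorphism, and it has three properties.

- **(a)** It is the identity outside the channel $\{-4w\le s\le1+4w,\ |v-\gamma(s)|\le2w\}$. This channel lies in the open disc of radius $2$ about the origin.
- **(b)** On the disc of radius $w$ about $(1,\omega_J)$, it is the translation taking that point to the origin.
- **(c)** We have $\|(D\Phi)^{-1}\|\le CJ^2w^{-2}=CJ^{10}$. Derivatives of $\Phi$ of any fixed order are bounded by a fixed power of $J$.

We now nest independent copies of this map. Starting from a sufficiently small $\rho_1>0$, define

$$J_k=\lceil\rho_k^{-1/25}\rceil,\qquad \rho_{k+1}=\tfrac12\rho_kJ_k^{-4},$$

so that $\rho_k^2\le\rho_{k+1}\le\rho_k/2$. Let $\Phi_k$ be a copy with $J=J_k$ and random variables $\omega^{(k)}_i$. Put $c_1=0$ and $c_{k+1}=c_k+\rho_k(1,\omega^{(k)}_{J_k})$. The closed discs $D_k$ of radius $2\rho_k$ about $c_k$ are nested and shrink to a point $x_*$.

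Set $\Psi(x)=x$ outside $D_1$, set $\Psi(x_*)=0$, and set

$$\Psi(x)=\rho_k\,\Phi_k\big((x-c_k)/\rho_k\big)\quad\text{on }D_k\setminus D_{k+1}.$$

The system is $F=\|\Psi\|^{p-1}\Psi$, where $p$ is an odd integer.

Below, a *method* is any measurable rule, possibly randomized, that chooses query points $x_1,x_2,\dots$. It may use the initial point, and the values of $F$ and of its derivatives up to order $\ell$ at earlier queries.

**Theorem 4.2.** For every integer $\ell\ge1$ there is $p$ with the following property. For every method there is a system $F\in C^\ell(\mathbb R^2;\mathbb R^2)$ such that:

(i) the function $f=\frac12\|F\|^2$ has bounded sublevel sets, its only stationary point is a root $x_*$, and (3.1) holds near $x_*$;

(ii) for almost every initial point, almost surely,

$$\min_{i\le N}\|F(x_i)\|\ge(2N)^{-100p}\quad\text{for all large }N.$$

*Proof.* We first show that, for large $p$, every realization of Problem 4.1 satisfies (i). By (a) and (b), the pieces of $\Psi$ fit together smoothly away from $x_*$, and

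$$2\rho_{k+1}\le\|\Psi\|\le2\rho_k\quad\text{on }D_k\setminus D_{k+1}.\tag{4.1}$$

By (c), the derivatives of $\Psi$ up to order $\ell$ are bounded on this set by a power of $1/\rho_k$ that depends only on $\ell$. For large $p$, the map $F$ and its derivatives up to order $\ell$ therefore tend to zero at $x_*$. Thus $F\in C^\ell$.

Away from $x_*$,

$$\nabla f=p\|\Psi\|^{2p-2}(D\Psi)^T\Psi\ne0 .$$

On $D_1\setminus\{x_*\}$, property (c) and (4.1) give $\|(D\Psi)^{-1}\|\le C\|\Psi\|^{-1/2}$. Hence $\|\nabla f\|\ge c\|\Psi\|^{2p-1/2}$ there. Since $f=\frac12\|\Psi\|^{2p}$, this is (3.1). Outside $D_1$ we have $f=\frac12\|x\|^{2p}$, so the sublevel sets are bounded.

For (ii), fix the initial point and the random choices of the method. Fix $k$, and condition on $\Phi_1,\dots,\Phi_{k-1}$. Use the coordinates $(s,v)=(x-c_k)/\rho_k$, and omit the index $k$ from $J$, $w$, $\gamma$ and $\omega_i$.

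The map $T$ never increases $s$. Therefore, for $i\le J/2$, the germ of $F$ at a point with $s\le i/J$ depends only on $\omega_1,\dots,\omega_i$.

Simulate the first $\lfloor J/2\rfloor$ queries as follows. If the $i$th query has $s\le i/J$, answer it truthfully. Otherwise answer as if $\Psi(x)=x-c_k$ throughout $D_k$. The $i$th simulated query then depends only on $\omega_1,\dots,\omega_{i-1}$. Its answer is correct, and it lies outside $D_{k+1}$, unless

$$i/J<s\le1+4w\quad\text{and}\quad|v-\gamma(s)|\le2w.\tag{4.2}$$

For $s$ in this range, some index $l$ with $i\le l\le J$ has $\chi(Js-l)\ge1/2$. Conditioning on all variables other than $\omega_l$ shows that (4.2) has probability at most $8w$. So, with probability at least $1-4J^{-3}$, the simulation agrees with the true run and the first $\lfloor J/2\rfloor$ queries avoid $D_{k+1}$.

The series $\sum_kJ_k^{-3}$ converges. By the Borel–Cantelli lemma, almost surely this avoidance holds for all large $k$. Given a large $N$, choose the least $k$ with $N\le J_k/2$. Then $2N>J_{k-1}\ge\rho_{k-1}^{-1/25}$, and (4.1) gives

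$$\min_{i\le N}\|F(x_i)\|\ge\rho_{k+1}^{\,p}\ge\rho_{k-1}^{\,4p}\ge(2N)^{-100p}.$$

For each initial point and each outcome of the method's random choices, this holds for almost every $F$. Fubini's theorem yields one $F$ for which (ii) holds. ∎

## 5. Concluding remarks

For analytic systems in $\mathbb R^n$, singularity of a root does not prevent a first-order momentum method from converging superlinearly from almost every nearby point. The evaluation count has the same order in $\varepsilon$ as that of Newton's method at a regular root. In Hilbert space an exponential rate survives under Hypothesis 3.1. For finitely smooth systems that satisfy the Łojasiewicz inequality, no method can guarantee either rate.

These results concern complexity in exact arithmetic, and we report no numerical experiments. We have not bounded the work done before the last round explicitly, and the clustered nodes call for high working precision. It remains open whether greedy blocks can replace the full block, and whether some rule for the two parameters in (1.2) already gives exponential convergence in this generality.

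## References

1. M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity, *Adv. Comput. Math.* 45 (2019).
2. D. Aldous, Minimization algorithms and random walk on the $d$-cube, *Ann. Probab.* 11 (1983).
3. H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009).
4. E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67 (1988).
5. P. N. Brown, A local convergence theory for combined inexact-Newton/finite-difference projection methods, *SIAM J. Numer. Anal.* 24 (1987).
6. B. Buffoni and J. Toland, *Analytic Theory of Global Bifurcation*, Princeton University Press, 2003.
7. R. Chill, On the Łojasiewicz–Simon gradient inequality, *J. Funct. Anal.* 201 (2003).
8. S.-N. Chow, J. Mallet-Paret and J. A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, *Math. Comp.* 32 (1978).
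9. M. Dallas and S. Pollock, Newton–Anderson at singular points, arXiv:2207.12334.
10. D. Davis, D. Drusvyatskiy and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.
11. R. Ding, D. Wang and J. Zou, Average block nonlinear Kaczmarz methods with adaptive momentum for nonlinear systems of equations, arXiv:2603.26381.
12. N. Doikov and Yu. Nesterov, Local convergence of tensor methods, *Math. Program.* 193 (2022).
13. A. Griewank, On solving nonlinear equations with simple singularities or nearly singular solutions, *SIAM Rev.* 27 (1985).
14. A. Griewank and M. R. Osborne, Analysis of Newton's method at irregular singularities, *SIAM J. Numer. Anal.* 20 (1983).
15. K. Lee, N. Li and L. Zhi, Two-step Newton's method for deflation-one singular zeros of analytic systems, arXiv:2305.10803.
16. A. Leykin, J. Verschelde and A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.* 359 (2006).
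17. A. P. Morgan, A. J. Sommese and C. W. Wampler, A power series method for computing singular solutions to nonlinear analytic systems, *Numer. Math.* 63 (1992).
18. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
19. Y. Qian and S. Pan, A superlinear convergence iterative framework for Kurdyka–Łojasiewicz optimization and application, preprint, 2022.
20. L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, *Ann. of Math.* 118 (1983).
21. J. Stoer, M. Wechs and S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Math. Oper. Res.* 23 (1998).
22. S. A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.* 3 (1993).
23. Q. Wang, W. Li, W. Bao and X. Gao, Nonlinear Kaczmarz algorithms and their convergence, *J. Comput. Appl. Math.* 399 (2022).
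24. R. Weiss, Error-minimizing Krylov subspace methods, *SIAM J. Sci. Comput.* 15 (1994).
25. A.-Q. Xiao and J.-F. Yin, On averaging block Kaczmarz methods for solving nonlinear systems of equations, *J. Comput. Appl. Math.* 451 (2024).
26. Y. Zeng, D. Han, Y. Su and J. Xie, On adaptive stochastic heavy ball momentum for solving linear systems, *SIAM J. Matrix Anal. Appl.* 45 (2024).
27. L. van den Dries, A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, *Bull. Amer. Math. Soc.* 15 (1986).
28. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).
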